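# The Cost of Composing Distinct-Count Sketches over Multi-Way Joins

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

To estimate the number of distinct tuples in a projected join, Ganguly, Garofalakis, Kumar and Rastogi proposed building a sketch of the result by composing sketches of two inputs. We determine how far this approach extends as the number of relations grows.

Let result tuples have $n$ bits. We require only that the sketch be data-independent, merge exactly under union, and support appending a fixed bit to all its tuples. Any such sketch with $S$ bits and approximation ratio $D$ satisfies $SD\ge 2^{\sqrt{2n}}/n^{O(1)}$, even if each append fails with probability $10^{-4}/(Dn^2)$. Conversely, $2^{O(\sqrt n)}\epsilon^{-O(1)}$ bits suffice for relative error $\epsilon$, with Cartesian products of adjacent attribute ranges supported as well. The optimal size at constant accuracy is therefore $2^{\Theta(\sqrt n)}$.

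For smaller sketches with exact appends we find the leading constant. When $\log n\ll\log S\ll\sqrt n$, the best ratio is $2^{(1+o(1))n/\log S}$.

## 1. INTRODUCTION

Distinct-count sketches are useful largely because they merge. The Flajolet–Martin (FM) bitmap [8] of a union is the OR of the bitmaps of its parts, and its size is logarithmic in the domain. A join also creates wider tuples, so a sketch that is to follow a query plan must support products as well as unions.

Ganguly et al. [9] raised this *hash-function composition* problem for the Join-Distinct query $|\pi_{A,C}(R(A,B)\bowtie S(B,C))|$. Their $\Theta(|B|)$-space estimator keeps FM sketches of the $A$-values and $C$-values for each join value. It composes each pair into a sketch of a product and ORs the results.

It is natural to try to iterate this step along a multi-way join. If duplicates are counted, one counter per join value suffices, since counts add and multiply. We show that with duplicate elimination no sketch of polylogarithmic size is accurate, whatever its hash functions and estimator.

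**Prior Work.** Cohen [5] propagates min-hash sketches through arbitrary networks of unions, but the tuples never grow. Amossen, Campagna and Pagh [3] sketch a binary product efficiently given both factors in full. Van Gucht et al. [16] give nearly tight one-way communication bounds for two relations. The approximation scheme for automata of Arenas et al. [4] handles the recurrence we study, but it tests samples for membership against the input.

For the $\ell_2$ norm, sketches of tensor products can be composed at a cost polynomial in the number of factors [2]. Swartworth and Woodruff [15] give fast $\ell_0$-samplers for two and three factors and ask about more.

The closest lower bound we know is due to Dell, Lapinskas and Meeks [7]. Estimating the size of a $k$-uniform hypergraph on $m$ vertices takes $\Omega(k^{-9k}(\log m/\log\log m)^{k-3})$ queries of the form "does this box contain an edge?". Our bounds allow the stored bits to be arbitrary, subject to the union and append rules.

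**Our Contributions.** Let the result domain be $\{0,1\}^n$, so that polylogarithmic size means $n^{O(1)}$ bits. All results concern data-independent sketches with exact unions.

- **A Lower Bound for Accurate Sketches.** We prove $SD\ge2^{\sqrt{2n}}/n^{O(1)}$, allowing append error $10^{-4}/(Dn^2)$ (Theorem 4.7). The sketch is never required to multiply two summarized sets.
- **A Sharp Size–Accuracy Trade-off.** With exact appends, $n^{O(1)}$ bits force ratio $2^{\Omega(n/\log n)}$. For $\log n\ll\log S\ll\sqrt n$, the optimal ratio is $2^{(1+o(1))n/\log S}$ (Corollary 4.6).
- **A Matching Synopsis.** A sketch of $2^{O(\sqrt n)}\epsilon^{-O(1)}$ bits has relative error $\epsilon$ and is closed under unions and products of adjacent ranges (Theorem 4.3).

## 2. PRELIMINARIES

### 2.1 Sketch Model and Problem Formulation

Consider the query
$$|\pi_{A_1,\dots,A_r}(R_1(A_1,B_1)\bowtie R_2(B_1,A_2,B_2)\bowtie\cdots\bowtie R_r(B_{r-1},A_r))|.$$
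The case $r=2$ is that of [9]. Let $U_i(b)$ be the set of partial results $(a_1,\dots,a_i)$ that reach $B_i=b$. Then
$$U_i(b)=\bigcup_{(b',a,b)\in R_i}U_{i-1}(b')\times\{a\}.$$
Evaluating this recurrence on sketches takes two operations.

An *appendable sketch of size $S$* consists of maps $\Phi_j$ from subsets of $\{0,1\}^j$ to $\{0,1\}^S$, for $0\le j\le n$, with the following rules.

- **Union:** $\Phi_j(U\cup V)$ can be computed from $\Phi_j(U)$ and $\Phi_j(V)$.
- **Append:** $\Phi_{j+1}(U\times\{c\})$ can be computed from $\Phi_j(U)$ and the bit $c$.

The sketch has *ratio $D$* if, for each fixed $U\subseteq\{0,1\}^n$, an estimator given $\Phi_n(U)$ returns a value in $[|U|,D|U|]$ with probability at least $2/3$. The maps, rules and estimator may all depend on a random seed chosen independently of the data. We charge neither for the seed nor for time.

By default both rules hold for every seed. A sketch has *append error $\delta$* if the append rule fails with probability at most $\delta$ on each fixed $(U,c)$. Unions are always exact.

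A sketch is *fully composable* if it has a map with a union rule for every range of consecutive positions, and if, for sets $U,V$ on adjacent ranges, the sketch of $U\times V$ can be computed from theirs. Such a sketch is appendable.

We omit the subscript $j$, write $U_y$ for the strings of $U$ with prefix $y$, and take logarithms to base 2. Padding with leading zeros turns a sketch for length $n$ into one for any smaller length, with the same parameters.

### 2.2 Cores and Absorbed Strings

Say that $W$ *absorbs* $y$ if $\Phi(W\cup\{y\})=\Phi(W)$. Let $H(W)$ be the set of strings, of the length under consideration, that $W$ does not absorb. The union rule gives three facts:

- $H(W)$ depends only on $\Phi(W)$.
- $H(W)$ shrinks as $W$ grows.
- $\Phi(W\cup P)=\Phi(W)$ exactly when $P\cap H(W)=\emptyset$.

These sets are standard in cardinality sketching [14]. Part (a) below is the core argument of Cohen et al. [6], and part (b) is a form of the sampling lemma [10].

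**Lemma 2.1.** *Fix the seed.*

*(a) Every $U$ has a subset of at most $S$ strings with the same sketch, called a core.*

*(b) If $G$ contains each string independently with probability $\rho$, then $\mathbf E|H(G)|\le S/\rho$.*

**Proof:** Take a minimal $C\subseteq U$ with $\Phi(C)=\Phi(U)$. Suppose $I,J\subseteq C$ have the same sketch and $y\in I\setminus J$. Taking unions with $C\setminus\{y\}$ gives $\Phi(C)=\Phi(C\setminus\{y\})$, contradicting minimality. Thus all $2^{|C|}$ subsets have different sketches, and $|C|\le S$.

For (b), any $y\in G\cap H(G\setminus\{y\})$ lies in every core of $G$, so there are at most $S$ such strings. The event $y\in G$ is independent of $G\setminus\{y\}$, and $H(G)\subseteq H(G\setminus\{y\})$. Summing over $y$ gives $\rho\,\mathbf E|H(G)|\le S$. ∎

## 3. SYNOPSIS STRUCTURES AND ESTIMATION ALGORITHMS

### 3.1 The Score Sketch

Split the positions into $k=n/w$ blocks of $w$ bits, padding if necessary. We hash with a random automaton on $p$ states with a fixed start state. For every position, state and input bit, a table holds an independent uniform next state and an independent fair coin.

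A string *wins* a block if all $w$ coins it meets in that block are heads. Its *score* is the number of blocks it wins. A fixed string wins each block independently with probability $2^{-w}$.

The *configuration* of a prefix is its state, together with a flag recording whether the current block has shown only heads. For each configuration, the *score sketch* of $U$ stores the largest score of a string of $U$ ending there, if there is one. Union is entrywise maximum. Append moves each entry along its transition, adds one if a block has just been won, and takes maxima. The size is $O(p\log n)$.

The *coarse estimator* returns $1600n2^w\cdot2^{wJ}$, where $J$ is the largest score. It returns 0 for the empty set.

### 3.2 The Fine Estimator

**Tests.** A *test* is a layered automaton that reads $n$ bits in order. Its answer on $U$ is whether it accepts some string of $U$. Any $t$ tests of width $L$, chosen independently of the data, give a fully composable sketch of size $tL^2$. For a set on a range of positions, store each test's Boolean matrix of state pairs connected by some string of the set. Union is OR, and product is Boolean matrix multiplication. The coarse estimate is determined by the $k+1$ tests "score at least $j$", each of width $O(pk)$.

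**Thinning.** The following procedure is used in the fine estimator and in the analysis of the coarse one. It is parameterized by a rule for labeling prefixes. Initially the empty string is *live* with weight $\omega=1$. For each block in turn:

1. Label each $ya$, for $y$ live and $a\in\{0,1\}^w$, either *heavy* or *light*. Place on $y$ one *particle* of weight $\omega(y)$ for each label that occurs among its extensions.
2. Repeat the following $w$ times.
   - Replace each particle by copies on those one-bit extensions that lead to a $ya$ with its label.
   - Each light particle reads the coin of the transition just taken. It dies on tails and doubles its weight on heads.
   - Delete every particle whose string shares its state with a different string carrying a particle.
3. The strings that carry a particle become the live strings, with those weights.

A live string has weight $2^{w|\ell|}$, where $\ell$ is the set of blocks in which it was light. It has won every block in $\ell$.

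**The synopsis.** Take $w=\lceil\sqrt n\rceil$, and let $D_0$ be the ratio of the coarse estimator for this $w$ (Theorem 4.2). Set
$$K=400n2^{w+k}D_0^2/\epsilon^2,\qquad N=100n(1+kK),\qquad p=\lceil200nN/\epsilon\rceil,$$
and draw an automaton with $p$ states.

For a block $i$, a set $\ell\subseteq[i-1]$, a state $q$ and $a\in\{0,1\}^w$, define $V(i,\ell,q,a)$ as the set of suffixes $z$ such that $yaz\in U$ for some $y$ that has $i-1$ blocks, wins every block in $\ell$, and ends in $q$. The synopsis consists of tests that determine the following.

1. A coarse estimate $\hat u$ of $|U|$.
2. A coarse estimate $Z(i,\ell,q,a)$ of each $|V(i,\ell,q,a)|$.
3. For each $\ell\subseteq[k]$ and $\sigma\in\mathbb F_2^f$, whether some $x\in U$ wins every block in $\ell$ and has $\lambda(x)=\sigma$. Here $\lambda$ is a random linear map and $f=\lceil\log(10^4KN)\rceil$.

Each coarse estimate is the median of $O(n+\log p)$ copies that use their own independent automata.

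**The estimator.** If $\hat u=0$, return 0. Otherwise put $\tau=\epsilon^2\hat u/(400n2^wD_0)$ and run the thinning procedure. In block $i$, label $ya$ heavy exactly when $\omega(y)Z(i,\ell,q,a)>\tau$, where $\ell$ and $q$ are those of $y$. Return the total weight of the final live strings $x$ whose test $(\ell,\lambda(x))$ is positive.

Separating heavy and light items by sampling level goes back to Indyk and Woodruff [11]. Addanki, McGregor and Musco [1] use the size of a merged neighborhood as an overestimate in a similar way.

## 4. ANALYSIS

### 4.1 Notation

Fix a nonempty $U$ and let $u=|U|$. The *mass* of a particle is its weight times the number of strings of $U$ that extend it through some $ya$ with its label. The total mass $M$ starts at $u$ and ends as the total weight of the live strings that belong to $U$.

Labeling and copying preserve $M$, and deletions reduce it. Our labels depend only on $U$, the tables of earlier blocks, and independent randomness. The coins therefore preserve $M$ in expectation, and $\mathbf EM\le u$ throughout.

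### 4.2 Space-Usage Analysis

**Lemma 4.1.** *Let $0<\epsilon\le1/2$ and $\tau\le\epsilon^2u/(400n2^w)$. Suppose that every light $ya$ has $\omega(y)|U_{ya}|\le\tau$, and that each block has at most $K$ heavy labels in expectation. Let $N=100n(1+kK)$ and $p\ge200nN/\epsilon$. Then, with probability at least $0.97$, thinning ends with at most $N$ live strings and $|M-u|\le\epsilon u$.*

**Proof:** After each deletion step, distinct strings carrying particles have distinct states. Their extensions therefore read distinct, fresh table entries.

*Population.* A light particle has at most two copies, each surviving with probability $1/2$. Heavy particles never outnumber the block's heavy labels. So the expected number of particles after any round of coins is at most $1+kK$. It exceeds $N$ in some round with probability at most $0.01$.

*Deletions.* When there are at most $N$ particles, each is deleted with probability at most $N/p$. The expected mass deleted in all such rounds is at most $nNu/p\le\epsilon u/200$. It exceeds $\epsilon u/2$ with probability at most $0.01$.

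*Coins.* At depth $j$ in a block, a light particle has weight at most $2^j\omega(y)$ and leads to at most $2^{w-j}$ light strings $ya$. Its mass is thus at most $2^w\tau$. Each string carries at most one light particle, so one round of coins has conditional variance at most $2^w\tau M$. These martingale increments have total variance at most $n2^w\tau u\le\epsilon^2u^2/400$. By Chebyshev's inequality, their sum exceeds $\epsilon u/2$ in absolute value with probability at most $0.01$. ∎

We also use the following observation.

$(*)$ Let $\theta\le2^n$. If a heavy label in block $i$ always implies $\omega(y)2^{w(k-i)}>\theta$, then every final weight is at least $\theta$.

Indeed, each block after a string's last heavy one multiplies its weight by $2^w$. A string that is never heavy ends with weight $2^n$.

**The coarse estimator.** Take $\epsilon=1/2$ and $\tau=u/(1600n2^w)$. For the analysis only, label $ya$ heavy when $\omega(y)|U_{ya}|>\tau$. A block then has at most $M/\tau$ heavy labels. Lemma 4.1 applies with $K=1600n2^w$ and a suitable $p=O(n^42^w)$.

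With probability at least $0.97$, some string of $U$ survives. By $(*)$ we then have $2^{wJ}\ge\tau$, so the estimate is at least $u$. In the other direction, $\Pr[J\ge j]\le u2^k2^{-wj}$. Hence $2^{wJ}\le100\cdot2^ku$ with probability at least $0.99$. This proves the following.

**Theorem 4.2.** *For every integer $1\le w\le n$ there is an appendable sketch of size $O(2^wn^4\log n)$ and ratio $O(n2^{n/w+w})$.* ∎

**The fine estimator.** Now $D_0=2^{O(\sqrt n)}$. With probability at least $0.99$, every median lies between its true value and $D_0$ times that value. For the analysis, replace any incorrect median by the true value, and fix $\hat u$. Then $\tau$ meets the hypothesis of Lemma 4.1, and $2^kD_0u/\tau\le K$.

For a live $y$ we have $|U_{ya}|\le|V(i,\ell,q,a)|\le Z(i,\ell,q,a)$. This gives the condition on light labels.

Live strings have distinct states, so distinct heavy labels correspond to distinct triples $(\ell,q,a)$. Their number is at most
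$$\frac{D_0}{\tau}\sum_{\ell}2^{w|\ell|}\sum_{q,a}|V(i,\ell,q,a)|.$$
The inner sum is at most the number of strings of $U$ that win every block in $\ell$, whose expectation is $u2^{-w|\ell|}$. So at most $K$ heavy labels are expected, and Lemma 4.1 applies.

It remains to check that the estimator recognizes which live strings lie in $U$. Those that do always have a positive test. By $(*)$, every final live string has $2^{w|\ell|}\ge\tau/D_0$. The expected number of pairs $(x',\ell)$ such that $\ell$ satisfies this inequality and $x'\in U$ wins every block in $\ell$ is at most $2^kuD_0/\tau\le K$. With probability at least $0.99$ there are at most $100K$ such pairs. A false positive then has probability at most $100KN2^{-f}\le0.01$.

The total failure probability is at most $0.06$. The number of tests and their widths are $2^{O(\sqrt n)}\epsilon^{-O(1)}$, which gives the next theorem.

**Theorem 4.3.** *For $0<\epsilon\le1/2$ there is a fully composable sketch of size $2^{O(\sqrt n)}\epsilon^{-O(1)}$ that estimates $|U|$ within relative error $\epsilon$ with probability at least $0.9$.* ∎

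### 4.3 Lower Bounds

The hard inputs are subcubes hidden in random background sets. A sketch must be sensitive to rare block values when a subcube branches, and to common values when it does not. The next lemma shows that serving both cases costs almost a factor of two per block. Its proof uses fractional moments, as in the study of multiplicative cascades [12]. The binary choice per block was suggested by the packing of Lipschitz functions in [13].

Take blocks of widths $w_1,\dots,w_k\ge1$. In a *random subcube*, each block is independently *free* or *fixed* with probability $1/2$. A free block has $X_i=\{0,1\}^{w_i}$, and a fixed block has a uniformly random singleton $X_i$. Write $P_i=X_1\times\cdots\times X_i$ and $v_i=|P_i|$. Let $\mu(H)$ be the density of $H$ among strings of its length.

**Lemma 4.4.** *Let $C_0$ consist of the empty string. Let $C_i\subseteq C_{i-1}\times X_i$ be determined by $X_1,\dots,X_i$, with $|C_i|\le s_i$. Put $\kappa_i=\frac12\big(1+\sqrt{\min(1,s_i2^{-w_i})}\big)$. Then, for every fixed $H$,*
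$$\mathbf E\sqrt{|C_k\cap H|/v_k}\le\sqrt{\mu(H)\,\kappa_1\cdots\kappa_k}.$$

**Proof:** Let $h(y)$ be the fraction of completions of $y$ that lie in $H$, and put $Y_i=\sum_{y\in C_i}h(y)/v_i$. Then $Y_0=\mu(H)$ and $Y_k=|C_k\cap H|/v_k$.

Condition on $X_1,\dots,X_{i-1}$. The numbers $d(a)=\sum_{y\in C_{i-1}}h(ya)/v_{i-1}$ have average $Y_{i-1}$. Let $T$ be the set of last blocks that would occur in $C_i$ if block $i$ were free. Its density $\beta$ is at most $\min(1,s_i2^{-w_i})$. Put
$$x=2^{-w_i}\sum_{a\in T}d(a),\qquad x'=Y_{i-1}-x.$$

If the block is free, then $Y_i\le x$. If it is fixed to $a$, then $Y_i\le d(a)$. By Cauchy–Schwarz on $T$ and on its complement, the average of $\sqrt{d(a)}$ is at most $\sqrt{\beta x}+\sqrt{(1-\beta)x'}$. Applying Cauchy–Schwarz again,
$$\mathbf E\sqrt{Y_i}\le\frac{(1+\sqrt\beta)\sqrt x+\sqrt{1-\beta}\sqrt{x'}}2\le\sqrt{\frac{1+\sqrt\beta}2\,Y_{i-1}}.$$
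Iterating over $i$ proves the lemma. ∎

**Theorem 4.5.** *Consider an appendable sketch with exact rules, size $S$ and ratio $D$. For every integer $1\le w\le n$, with $k=\lfloor n/w\rfloor$,*
$$SD\ge\frac1{192(k+1)^2}\left(\frac2{1+\sqrt{S2^{-w}}}\right)^{k}.$$

**Proof:** By padding, assume $n=kw$. Draw a random subcube with $k$ blocks of width $w$. Let $C_i$ be a core of $C_{i-1}\times X_i$, chosen by a fixed rule. Then $|C_i|\le S$, and the union and append rules give $\Phi(C_i)=\Phi(P_i)$ by induction.

Let $v=2^{w\lfloor k/2\rfloor}$, so that $\Pr[v_k=v]\ge1/(k+1)$. Independently, let $G$ contain each string with probability $v/(12D2^n)$. Then $D|G|<v$ with probability at least $11/12$. By Lemma 2.1, $\mathbf E\mu(H(G))\le12SD/v$.

Fix $G$ and $P_k$ with $D|G|<v=v_k$. With probability at least $1/3$, the estimates for $G$ and $G\cup P_k$ are both correct, so their sketches differ. Since $\Phi(G\cup P_k)=\Phi(G\cup C_k)$, the core $C_k$ then meets $H(G)$.

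Apply Lemma 4.4 for each seed and each $G$, and then Jensen's inequality. With $\kappa=\frac12(1+\sqrt{S2^{-w}})$,
$$\frac1{4(k+1)\sqrt v}\le\mathbf E\sqrt{|C_k\cap H(G)|/v_k}\le\sqrt{12SD\,\kappa^k/v}.$$
Rearranging proves the theorem. ∎

**Corollary 4.6.** *For appendable sketches with exact rules, size $n^{O(1)}$ forces ratio $2^{\Omega(n/\log n)}$. If $\log n=o(\log S)$ and $\log S=o(\sqrt n)$, the best ratio at size $S$ is $2^{(1+o(1))n/\log S}$.*

**Proof:** Taking $w=\lceil\log(Sn^2)\rceil$ in Theorem 4.5 gives
$$\log D\ge\frac n{\log S+2\log n+1}-\log S-O(\log n).$$
For the upper bound, take $w=\log S-O(\log n)$ in Theorem 4.2. ∎

At constant $D$, Theorem 4.5 already gives $S\ge2^{\sqrt n}/n^{O(1)}$. Its proof applies the append rule to cores, which depend on the seed, so it needs that rule to be exact. The next theorem removes this requirement and improves the exponent. Its proof is in Appendix A.

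**Theorem 4.7.** *An appendable sketch with size $S$, ratio $D$ and append error $\delta\le10^{-4}/(Dn^2)$ satisfies $SD\ge2^{\sqrt{2n}}/n^{O(1)}$.*

Theorems 4.3 and 4.7 show that the optimal size for any constant ratio $D>1$ is $2^{\Theta(\sqrt n)}$, for both appendable and fully composable sketches.

## 5. EXTENSIONS

**Whole Attributes.** The proof of Theorem 4.5 uses sketches only at block boundaries. Suppose a query has $r$ projected attributes of $w$ bits each, and the sketch supports only exact unions and exact appends of a whole attribute value. Then either $S>2^w/r^2$, or $SD=\Omega(2^r/r^2)$. At constant accuracy, size grows exponentially with the number of relations until it approaches that of a bitmap over an entire attribute domain.

**Linear Sketches.** Deletions are commonly handled by linear sketches, which need not obey the union rule. Let $\mathbb F$ be a finite field with at least 10 elements. Consider linear maps $\varphi_j:\mathbb F^{\{0,1\}^j}\to\mathbb F^d$ satisfying $\varphi_{j+1}(e_{yc})=A_{j,c}\,\varphi_j(e_y)$ for matrices $A_{j,c}$. Suppose $\varphi_n$ estimates the support size of each fixed vector with ratio $D$ and probability $0.9$.

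Define $\Phi_j(U)=\operatorname{span}\{\varphi_j(e_y):y\in U\}$. This obeys both rules exactly and has cores of size at most $d$. A uniform vector in $\Phi_n(U)$ is distributed as the sketch of a uniform vector in $\mathbb F^U$. By Markov's inequality, the latter has support size at least $|U|/2$ with probability at least $0.8$. Doubling its estimate gives ratio $2D$ with probability at least $0.7$.

Our lower bounds use $S$ only as a bound on core size. Hence $dD\ge2^{\sqrt{2n}}/n^{O(1)}$.

## 6. CONCLUSIONS

Composing distinct-count sketches along arbitrarily long joins costs $2^{\Theta(\sqrt n)}$ bits at constant accuracy. This is less than any fixed power of the domain size, but more than any polylogarithm. The bounds concern sketches with the stated rules and do not constrain estimators that never form such a sketch. The constant in the exponent at constant ratio remains open, as does the case of approximate unions.

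## APPENDIX

### A. PROOF OF THEOREM 4.7

We insert a random background after every block. We first show that some string of the subcube must escape absorption at every block. We then use Lemma 4.4 to show that the number of escaping prefixes is typically below a bound that halves at each block. This allows successive blocks to get narrower.

**The instance.** Assume $n$ is large. Let $k$ be the largest integer such that the widths
$$w_i=k-i+2\lceil\log k\rceil,\qquad 1\le i\le k,$$
sum to at most $n$. Then $k=\sqrt{2n}-O(\log n)$ and $k^2\le2n$. Pad the unused positions and draw a random subcube. Let $\Omega_i$ be the set of all $i$-block prefixes, and let $X_{>i}=X_{i+1}\times\cdots\times X_k$.

For each $i$ and each power of two $v\le|\Omega_i|$, draw independent sets $G_{i,v},G'_{i,v}\subseteq\Omega_i$. Each contains every prefix independently with probability $\rho_{i,v}=v/(40kD|\Omega_i|)$. Put $H_{i,v}=H(G_{i,v})$. By Lemma 2.1,
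$$\mathbf E\mu(H_{i,v})\le40kSD/v.\tag{1}$$

The background is
$$W=\bigcup_{i=1}^k(G_{i,v_i}\cup G'_{i,v_i})\times X_{>i}.$$
Given the subcube, $\mathbf E|W|\le v_k/(20D)$. So $D|W|<v_k$ with probability at least $19/20$. Both $W$ and $P_k$ are independent of the seed. As in Theorem 4.5, it follows that
$$\Pr[P_k\cap H(W)\ne\emptyset]\ge19/60.\tag{2}$$

**Absorbed prefixes usually stay absorbed.** Fix $i$, the set of free blocks, and $X_{>i}$. This fixes $v=v_i$, and we drop the subscripts $i,v$. Call $y\in\Omega_i$ an *orphan* if $G$ absorbs $y$, but $(G\cup G')\times X_{>i}$ fails to absorb some string of $\{y\}\times X_{>i}$. Let $O$ be the set of orphans.

Form $G''$ from $G'$ by keeping its intersection with $H$ and resampling every membership outside $H$. Since $G$ absorbs all strings outside $H$,
$$\Phi(G\cup G')=\Phi(G\cup G'').$$

Given the seed and $G$, both $G'$ and $G''$ have the original product distribution. Hence each of $G\cup G'$ and $G\cup G''$, taken separately, is independent of the seed. The sketch of its product with $X_{>i}$ can be computed by unions and at most $2n$ appends. With probability at least $1-4n\delta$, both computations are correct, and
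$$\Phi((G\cup G')\times X_{>i})=\Phi((G\cup G'')\times X_{>i}).$$
In that event $G''$ contains no orphan.

The set $O$ lies outside $H$ and is determined before the resampling. Therefore
$$\tfrac12\,\mathbf E\min(1,\rho|O|)\le\mathbf E\big[1-(1-\rho)^{|O|}\big]\le4n\delta.$$

The fixed values in the first $i$ blocks are independent of $O$. They put each prefix into $P_i$ with probability $v/|\Omega_i|=40kD\rho$. Thus
$$\Pr[P_i\cap O\ne\emptyset]\le\mathbf E\min(1,40kD\rho|O|)\le320kDn\delta.$$
Summing over $i$, the subcube has an orphan prefix with probability at most $640n^2D\delta\le0.064$.

Let $C_0$ consist of the empty string, and let $C_i=(C_{i-1}\times X_i)\cap H_{i,v_i}$. Every string of $P_k\setminus C_k$ has a prefix absorbed by some $G_{i,v_i}$. Unless that prefix is an orphan, $W$ absorbs the string. By (2),
$$\Pr[C_k\ne\emptyset]\ge19/60-0.064>1/4.\tag{3}$$

**The escaping prefixes die out.** Let $s_i=2^{k-i-1}$, and say that block $i$ *overflows* if $|C_i|>s_i$. Since $s_k=1/2$, inequality (3) shows that some block overflows with probability more than $1/4$.

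Let $\tilde C_j$ equal $C_j$ before the first overflow and be empty from then on. Then $|\tilde C_j|\le s_j$ for $j\ge1$, and $s_j2^{-w_j}\le k^{-2}$. Hence
$$\kappa_1\cdots\kappa_{i-1}\le\left(\frac{1+1/k}2\right)^{i-1}\le e\,2^{1-i}.$$

Fix $i$ and $v$, and condition on the seed and all the sets $G_{j,v'}$. Apply Lemma 4.4 to the first $i$ blocks, with target $H_{i,v}$ and sets
$$\tilde C_1,\ \dots,\ \tilde C_{i-1},\ \tilde C_{i-1}\times X_i.$$
The last set has no size bound and contributes the factor 1.

If $i$ is the first overflow and $v_i=v$, then $|(\tilde C_{i-1}\times X_i)\cap H_{i,v}|/v_i>s_i/v$. By Markov's inequality, Jensen's inequality and (1), this event has probability at most
$$\sqrt{\frac v{s_i}\cdot\frac{40kSD}v\cdot e\,2^{1-i}}=\sqrt{160e\,kSD\,2^{-k}}.$$

There are at most $k(n+1)$ pairs $(i,v)$. Therefore
$$\frac14\le k(n+1)\sqrt{160e\,kSD\,2^{-k}},$$
and $SD\ge2^k/n^{O(1)}=2^{\sqrt{2n}}/n^{O(1)}$. ∎
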